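\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\setlist[enumerate,1]{label=\upshape{(\roman*)}}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\Hs}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title[Efficient estimation in rare-event binary panels]{Efficient Estimation in Rare-Event Binary Panels:\\ The Cost of Aggregating to Poisson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large panel of interacting binary time series with rare events adds up to a Poisson autoregression. This paper determines how well that autoregression can be estimated from the whole panel when each of the $N$ units has its own unknown coefficients. We find the exact local asymptotic minimax risk for every limit of $T/N$ in $[0,\infty]$ and attain it with a single estimator, which combines the Poisson score with leave-one-event-out moments. In the linear model, the Poisson likelihood is efficient if and only if $T/N\to0$ or interaction coefficients are proportional to intercepts. Otherwise it loses information about every smooth function of the parameters except the unconditional mean. The binary likelihood is efficient when $T/N^{4/3}\to\infty$, and the exponent $4/3$ is sharp. Between the two thresholds both likelihoods can be inefficient.
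\end{abstract}

\maketitle

\section{Introduction}

Counts of defaults, insurance claims or extreme returns are often modeled by a Poisson autoregression \citep{frt}. The records behind such counts usually also say which unit had each event. Using these identities means allowing the units to differ, and when events are rare each unit supplies few events from which to learn its coefficients. Whether the disaggregated data are worth their extra parameters is an old question in econometrics \citep{gg}.

\citet{bm} provide a setting in which the question can be posed exactly. They introduce generalized autoregressive binary (GAB) panels and show that, with success probabilities of order $1/N$, the total count converges to a Poisson autoregression whose coefficients are averages of the individual ones. Their aggregation theorems fix the horizon $T$. Their estimation theorems fix $N$ and exclude rare events. They leave three problems open: a theory in which $N$ and $T$ grow together, the limit law of the binary maximum likelihood estimator (MLE) when $N$ grows, and whether combining the binary and Poisson descriptions improves on both. We solve these problems for panels with common persistence parameters and unit-specific loadings on the history of the total count.

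Our main result is the exact efficiency bound for the aggregate parameters. It is a matrix $V_\tau$ indexed by $\tau=\lim T/N\in[0,\infty]$, which is proportional to the number of events per unit. At $\tau=0$ it is the variance of the Poisson MLE. At $\tau=\infty$ it is the Cram\'er--Rao bound of the panel with all its fixed effects. In between it solves a minimum-variance problem for a single Poisson point process. One estimator attains the bound in all these regimes, with no restriction on the relative size of $N$ and $T$. It weights each event by a function of the \emph{other} events of the same unit, and we prove that moments of this kind exhaust the restrictions that are free of the fixed effects.

The bound shows when each likelihood can be relied on. \citet{bm} argue heuristically that the Poisson likelihood separates from the binary one if interaction coefficients are proportional to intercepts. For $\tau>0$ we prove that this condition is necessary and sufficient for efficiency of the Poisson MLE. For the binary MLE, the usual count of parameters per observation \citep{fw} suggests a bias of order $N/T$, and hence a requirement $T\gg N^2$. We show that the bias has order $(N/T)^2$, so that the threshold is $N^{4/3}$.

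The paper belongs to the literature on incidental parameters started by \citet{ns}. For independent units, \citet{bk} and \citet{pf} relate efficiency under fixed and random effects, and \citet{zh} gives bounds for sums of unobserved variables. For a fixed number of periods, \citet{ch} derives the bound for random coefficient regressions, \citet{bo} characterizes the moments that are free of fixed effects, and \citet{bdg} extend that characterization and the bound to feedback within a unit. \citet{hk} prove an efficiency theorem for long Gaussian autoregressive panels. In our model the units are dependent, since each responds to the past of all the others, and the number of events per unit may vanish, stay bounded or diverge. Among papers with common dynamics, \citet{df} estimate the link density of a large Hawkes system, and \citet{axw} compare the rates of two panel estimators of responses to aggregate shocks. We know of no earlier efficiency bound for an interacting rare-event panel.

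Several ingredients are borrowed. Removing unit coefficients by a projection is the device of \citet{ch}, and leave-out weights recall \citet{aik}. The lower bound conditions a complete-data score on the observations, as in \citet{ly}. The first-order bias of a generalized linear model with identity link is known to vanish when the regressors are fixed \citep{cm}. We extend that cancellation to the profile likelihood under feedback and show that it stops at the next order.

Section \ref{sec_set} describes the model. Section \ref{sec_eff} states the bound and the cost of aggregation. Section \ref{sec_est} constructs the efficient estimator and analyzes the binary MLE, and Section \ref{sec_con} concludes. Proofs are collected in the appendices.

\section{Setting}\label{sec_set}

We observe $y_{i,t}\in\{0,1\}$ for $i\le N$ and $1\le t\le T$. Given the past, the $y_{i,t}$ are independent Bernoulli variables with success probabilities $p_{i,t}$. Let $X_t=\sum_iy_{i,t}$, with $X_t=0$ for $t\le0$, and let $\xi_t=(X_{t-1},X_{t-2},\dots)$ be the aggregate history. For a fixed $\varrho\in(0,1)$, histories belong to the Polish space $\Hs$ of sequences $\xi=(n_1,n_2,\dots)$ of nonnegative integers with $\|\xi\|=\sum_k\varrho^k|n_k|<\infty$. The model is
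\begin{equation}\label{eq_model}
p_{i,t}=\frac1N\,\eta_i^\T x(\xi_t;\beta),
\end{equation}
where $x$ is known, $\beta\in\R^q$ is common, and $\eta_i\in\R^d$ are fixed effects. The parameter of interest is
\[
\theta_N=\Big(\frac1N\sum_{i=1}^N\eta_i,\ \beta\Big).
\]
Writing $\lambda(\xi;\eta,\beta)=\eta^\T x(\xi;\beta)$, the conditional mean of $X_t$ is $\lambda(\xi_t;\theta_N)$.

Let $K\subset(0,\infty)^d$ and $\B\subset\R^q$ be compact boxes. True values of $(\eta_i,\beta)$ lie in a compact box $K_0\times\B_0$ contained in the interior of $K\times\B$.

\begin{assumption}\label{a1}
The function $x:\Hs\times\B\to[0,\infty)^d$ has first coordinate $1$ and is infinitely differentiable in $\beta$. Both $x$ and each of its $\beta$-derivatives are Lipschitz in $\xi$, uniformly in $\beta$. There are $\phi_k\ge0$ with $\phi_k=O(\varrho^k)$ and $\sum_k\phi_k<1$ such that
\[
|\lambda(\xi;\theta)-\lambda(\xi';\theta)|\le\sum_k\phi_k|n_k-n_k'|\qquad\text{for all }\theta\in K\times\B.
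\]
\end{assumption}

For large $N$ this gives $c/N\le p_{i,t}\le1-c$ with $c>0$. It also implies that the Poisson autoregression $X_t^*\mid\xi_t^*\sim Pois(\lambda(\xi_t^*;\theta))$ has a stationary ergodic solution with finite mean \citep[Theorem 3.1]{dw}. Let $\pi$ be the stationary law of $\xi_t^*$, and write $\pi(F)=\int F\,d\pi$ and $\dot\lambda=\partial\lambda/\partial\theta$.

\begin{assumption}\label{a2}
For every $\theta\in K_0\times\B_0$, the matrix $\I=\pi(\dot\lambda\dot\lambda^\T/\lambda)$ is nonsingular, and no other $\theta'\in K\times\B$ satisfies $\lambda(\cdot;\theta')=\lambda(\cdot;\theta)$ $\pi$-almost surely.
\end{assumption}

Both assumptions are maintained throughout.

\subsection{Examples}
\begin{itemize}
\item[] {\bf Example 1:} Interactive GAB$(1,1)$ without own lags,
\[
p_{i,t}=\frac{c_i}N+\gamma_i\frac{X_{t-1}}N+\beta p_{i,t-1},\qquad p_{i,1}=\frac{a_i}N,\quad a_i=\frac{c_i}{1-\beta}.
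\]
Here $\eta_i=(a_i,\gamma_i)$ and $x=(1,z)$ with $z=\sum_k\beta^{k-1}n_k$. Assumption \ref{a1} holds, for $\varrho$ close to $1$, if $\beta\ge0$ and $\beta+\gamma<1$ on $K\times\B$. Under $\pi$, each $n_k$ is Poisson given the older lags, so the lags satisfy no affine relation. This gives Assumption \ref{a2}.
\item[] {\bf Example 2:} Nonlinear interactions with several lags,
\[
p_{i,t}=\frac{c_i}N+\frac1N\gamma_i^\T f(X_{t-1},\dots,X_{t-s})+\sum_{j=1}^q\beta_jp_{i,t-j},
\]
with $f$ nonnegative, Lipschitz and vector valued, and $f(0)=0$. Started from its rest point, this is \eqref{eq_model}, with $x$ made of a constant and the filtered values of $f$. The assumptions are then contraction and identification conditions on the limiting count model.
\end{itemize}

\subsection{Asymptotic regime}
We consider sequences of models with $N,T\to\infty$ and
\begin{equation}\label{eq_regime}
\tau_N:=T/N\to\tau\in[0,\infty],\qquad G_N:=\frac1N\sum_i\delta_{\eta_i}\to G\ \text{weakly},\qquad \beta_N\to\beta,
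\end{equation}
where $\beta_N$ is the true common parameter. By compactness, every sequence with $N,T\to\infty$ has such a subsequence. Unless arguments are shown, $x,\lambda,\dot\lambda,\pi$ and $\I$ are evaluated at $\theta=(\bar\eta,\beta)$, where $\bar\eta=\int\eta\,dG$. For a unit of type $\eta$ put
\[
\ell_\eta=\eta^\T x,\qquad \dot\ell_\eta=\partial\ell_\eta/\partial\beta,\qquad \pi_\eta(d\xi)=\ell_\eta(\xi)\pi(d\xi).
\]
Vectors in $\R^{d+q}$ are split as $v=(v_1,v_2)$, conformably with $\theta$.

\section{Efficiency}\label{sec_eff}

\subsection{The bound}
Record a unit by the aggregate histories at which its events occurred. For $0<\tau<\infty$ this record is asymptotically described by the following \emph{one-unit experiment}. Draw $\eta\sim G$ and, given $\eta$, observe a Poisson point process $M$ on $\Hs$ with mean measure $\tau\pi_\eta$. Let $\E_\eta$ denote expectation for a given $\eta$, and let $S=\int(\dot\ell_\eta/\ell_\eta)\,d(M-\tau\pi_\eta)$ be the score for $\beta$. Define
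\begin{equation}\label{eq_V}
v^\T V_\tau v=\min\Big\{\tau\,\E\big(\psi(M)-v_1^\T\eta\big)^2:\ \E_\eta\psi=v_1^\T\eta\ \text{ for all }\eta\in K,\quad \E[\psi S]=v_2\Big\}.
\end{equation}
Appendix \ref{app_eff} shows that the minimum is attained and is a quadratic form in $v$. At the endpoints set $V_0=\I^{-1}$ and
\begin{equation}\label{eq_Vinf}
v^\T V_\infty v=\min\Big\{\int\pi_\eta(k_\eta^2)\,dG:\ \pi(k_\eta x)=v_1\ \ G\text{-a.e.},\quad \int\pi(k_\eta\dot\ell_\eta)\,dG=v_2\Big\}.
\end{equation}
The last problem has an explicit solution. Let
\[
\I_\eta=\pi\Big(\frac{xx^\T}{\ell_\eta}\Big),\quad B_\eta=\I_\eta^{-1}\pi\Big(\frac{x\dot\ell_\eta^\T}{\ell_\eta}\Big),\quad r_\eta=\dot\ell_\eta-B_\eta^\T x,\quad \Sigma=\int\pi\Big(\frac{r_\eta r_\eta^\T}{\ell_\eta}\Big)dG,
\]
and $\bar B=\int B_\eta\,dG$. The matrix $\Sigma$ is nonsingular, since $\Sigma\delta=0$ places $\delta^\T\dot\ell_{\bar\eta}$ in the span of $x$. The minimizer is
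\begin{equation}\label{eq_k}
k_\eta=\frac{v_1^\T\I_\eta^{-1}x+\delta^\T r_\eta}{\ell_\eta},\qquad\delta=\Sigma^{-1}(v_2-\bar B^\T v_1),
\end{equation}
and $v^\T V_\infty v=\int v_1^\T\I_\eta^{-1}v_1\,dG+\delta^\T\Sigma\delta$.

\begin{theorem}\label{th_bound}
Let $N,T\to\infty$ with $T/N\to\tau\in[0,\infty]$. Let $G$ be supported in the interior of $K_0$ and let $\beta$ be interior to $\B_0$. Denote by $\mathcal U_r$ the set of $(\eta_1,\dots,\eta_N,\beta_N)\in K_0^N\times\B_0$ such that $|\beta_N-\beta|<r$ and $G_N$ is within Prokhorov distance $r$ of $G$. Let $L\ge0$ be a bounded continuous loss, even and nondecreasing on $[0,\infty)$. Then, for every $v$,
\[
\lim_{r\downarrow0}\ \liminf_{N,T}\ \inf_{\hat\theta}\ \sup_{\mathcal U_r}\ \E L\big(\sqrt T\,v^\T(\hat\theta-\theta_N)\big)=\int L\,d\mathcal N(0,v^\T V_\tau v),
\]
where the infimum is over all estimators based on the full panel. The same holds with $\limsup$ in place of $\liminf$.
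\end{theorem}

No regularity is required of the estimators, and $G$ may be discrete or continuous. The dependence between units enters the bound only through $\pi$.

\subsection{The cost of aggregation}
The Poisson MLE has asymptotic variance $V_0$ in every regime (Theorem \ref{th_est}). Its efficiency loss is therefore $V_0-V_\tau$.

\begin{theorem}\label{th_cost}~
\begin{enumerate}
\item If $0\le\tau\le\tau'\le\infty$, then $V_{\tau'}\le V_\tau$ as quadratic forms.
\item Let $\tau\in(0,\infty]$ and $w=\I^{-1}v$. Then $v^\T V_\tau v=v^\T V_0v$ if and only if
\begin{equation}\label{eq_free}
\ell_\eta\,\frac{w^\T\dot\lambda}{\lambda}-w_2^\T\dot\ell_\eta\in\operatorname{span}(x)\quad\text{in }L^2(\pi),\ \text{for $G$-almost every }\eta.
\end{equation}
\item Consider Example 1. If $\gamma/a$ is $G$-almost surely constant, then $V_\tau=V_0$ for all $\tau$. Otherwise, for every $\tau>0$, we have $v^\T V_\tau v<v^\T V_0v$ for all $v$ except the multiples of the gradient of the unconditional mean $\bar a(1-\beta)/(1-\beta-\bar\gamma)$.
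\end{enumerate}
\end{theorem}

Condition \eqref{eq_free} does not involve $\tau$. Any parameter that benefits from identities in a very long panel thus benefits already when most units have no event at all. In Example 1 without proportionality, this is so for each of $\bar c$, $\bar\gamma$, $\beta$ and $\beta+\bar\gamma$.

\begin{remark}
The loss has no upper bound. In Example 1 take $a_i\equiv a$, give a fraction $\eps$ of the units a fixed coefficient $\gamma$, and give the others $\gamma_i=\eps$. As $\eps\to0$, $\pi$ tends to the law of i.i.d.\ $Pois(a)$ counts, $\I_{\beta\beta}=O(\eps^2)$ and $\Sigma\ge c\eps$. Hence $(V_0)_{\beta\beta}/(V_\infty)_{\beta\beta}\ge\Sigma/\I_{\beta\beta}\to\infty$.
\end{remark}

\section{Estimation}\label{sec_est}

\subsection{An efficient estimator}
Let $\tilde\theta$ maximize the Poisson log-likelihood $\sum_t[X_t\log\lambda(\xi_t;\theta)-\lambda(\xi_t;\theta)]$ over $K\times\B$. For functions $f,g$ on $\Hs$ define the leave-one-event-out statistic
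\begin{equation}\label{eq_D}
D_i(f,g)=\sum_{t:\,y_{i,t}=1}f(\xi_t)\prod_{s\ne t:\,y_{i,s}=1}\Big(1-\frac{g(\xi_s)}{1+T/N}\Big).
\end{equation}
If $f$ is orthogonal to $x$, then $D_i$ is approximately centered whatever $\eta_i$ is. The product carries information about the type of unit $i$, and leaving out the current event preserves the centering.

Let $\mathcal G$ be the countable set of functions $\Hs\to[0,1/2]$ that are finite rational combinations of indicators of sets $\{n_1=j_1,\dots,n_k=j_k\}$. List $\mathcal G\times\mathcal G$ as $(g_j,g_j')$, $j\ge1$. Let $\hat f_j(\cdot;\beta)$ be the residual function from the least squares regression of $g_j'(\xi_t)$ on $x(\xi_t;\beta)$, $t\le T$. For $J\ge1$, stack into a vector $m(\theta)$ the moments
\[
m_0(\theta)=\frac1T\sum_t\big(X_t-\lambda(\xi_t;\theta)\big)\frac{\dot\lambda}{\lambda}(\xi_t;\theta),\qquad
m_j(\theta)=\frac1T\sum_iD_i\big(\hat f_j(\cdot;\beta),g_j\big),\quad 1\le j\le J.
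\]
Evaluating everything at $\tilde\theta$, put $\hat\Gamma=-\partial m/\partial\theta^\T$ and define a symmetric matrix $\hat\Omega$ by
\begin{gather*}
\hat\Omega_{00}=\frac1T\sum_t\frac{\dot\lambda\dot\lambda^\T}{\lambda}(\xi_t),\qquad
\hat\Omega_{0j}=\frac1T\sum_iD_i(\hat f_j\dot\lambda/\lambda,g_j),\\
\hat\Omega_{jk}=\frac1T\sum_iD_i(\hat f_j,g_j)D_i(\hat f_k,g_k).
\end{gather*}
The estimator is
\begin{equation}\label{eq_est}
\hat\theta_J=\tilde\theta+(\hat\Gamma^\T\hat W\hat\Gamma)^{-1}\hat\Gamma^\T\hat W\,m(\tilde\theta),\qquad\hat W=(\hat\Omega+J^{-1}\mathrm{Id})^{-1},
\end{equation}
with $\hat\theta_J=\tilde\theta$ if an inverse does not exist. No fixed effect is estimated.

\begin{theorem}\label{th_est}
The following hold along every sequence \eqref{eq_regime}.
\begin{enumerate}
\item $\sqrt T(\tilde\theta-\theta_N)\dto\mathcal N(0,V_0)$.
\item For fixed $J$, $\sqrt T(\hat\theta_J-\theta_N)\dto\mathcal N(0,V^{(J)})$, and the sandwich formula built from $\hat\Gamma,\hat W,\hat\Omega$ is consistent for $V^{(J)}$. Moreover, $V^{(J)}\to V_\tau$ as $J\to\infty$.
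\item There are integers $J(N,T)$, depending only on $x$ and the parameter boxes, such that $\sqrt T(\hat\theta_{J(N,T)}-\theta_N)$ is tight and each of its limit laws is $\mathcal N(0,V)$ with $V\le V_\tau$.
\end{enumerate}
\end{theorem}

By (iii), one estimator attains the risk in Theorem \ref{th_bound} for all $\tau,G,\beta,v$ and $L$. The proof lets $J(N,T)$ grow sufficiently slowly and gives no explicit rate.

\subsection{The binary likelihood}
Let $(\hat\eta_1,\dots,\hat\eta_N,\hat\beta)$ maximize the Bernoulli likelihood of the panel over $K^N\times\B$, and put $\hat\theta^{MLE}=(N^{-1}\sum_i\hat\eta_i,\hat\beta)$.

\begin{theorem}\label{th_mle}
Suppose that \eqref{eq_regime} holds and $T\ge N^{1+c}$ for some $c>0$. There is a vector $\mathfrak b=\mathfrak b(G,\beta)$ such that
\[
\hat\theta^{MLE}-\theta_N=\frac{Z_N}{\sqrt T}+\Big(\frac NT\Big)^2\big(\mathfrak b+o_p(1)\big),\qquad Z_N\dto\mathcal N(0,V_\infty).
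\]
In Example 1, for any compact ranges of $a>0$ and $\beta\in(0,1)$, there is $\gamma^*>0$ such that $\mathfrak b\ne0$ whenever $G$ is supported in $\{\gamma\le\gamma^*\}$.
\end{theorem}

The binary MLE is thus efficient if $T/N^{4/3}\to\infty$. If $\mathfrak b\neq0$ and $N^{1+c}\le T=O(N^{4/3})$, its bias is at least of the order of its standard error. In that range, without proportionality, the estimator of Theorem \ref{th_est} strictly improves on both likelihoods.

\begin{remark}
Adding own lags $\alpha_iy_{i,t-1}$, $0\le\alpha_i\le\alpha$, to Example 1 changes $p_{i,t}$ by $\alpha_i\sum_k\beta^{k-1}y_{i,t-k}$. Summing the conditional chi-square divergences bounds the Kullback--Leibler divergence between the two panel laws by $CNT\alpha^2$. All our results therefore persist when $NT\alpha^2\to0$.
\end{remark}

\section{Conclusion}\label{sec_con}

The value of knowing which unit had an event is governed by $T/N$. When $T\ll N$, the Poisson likelihood of the total count is efficient. Once $T$ is of order $N$, identities improve the estimates of the aggregate dynamics, unless a proportionality condition holds. The binary likelihood delivers this improvement when $T\gg N^{4/3}$, and leave-one-event-out moments deliver it in every regime.

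Our arguments use the fact that fixed effects enter linearly and multiply regressors shared by all units. They do not cover unit-specific persistence $\beta_i$, larger own-lag effects, or interactions through an unknown network. A data-driven choice of $J$ also remains to be studied.

\appendix

\section{Proofs: Limit theory}

All limits are taken along \eqref{eq_regime}. Write $e_{i,t}=y_{i,t}-p_{i,t}$, $F_t=F(\xi_t)$, $\hat\pi(F)=T^{-1}\sum_tF_t$, $M_i=\sum_ty_{i,t}\delta_{\xi_t}$ and $\omega(\xi)=1+\|\xi\|$. A function is \emph{tame} if it is continuous and bounded by a multiple of a power of $\omega$. We use Rosenthal's inequality and the martingale central limit theorem \citep[Theorem 2.12 and Corollary 3.1]{hh}.

\begin{lemma}\label{l_agg}
All moments of $\|\xi_t\|$ are bounded uniformly in $N$, $t$ and the parameters, and the same holds under $\pi$. If $A$ is compact and $F$ is tame on $\Hs\times A$, then $\sup_{a\in A}|\hat\pi(F(\cdot,a))-\pi(F(\cdot,a))|\pto0$, and $\pi(F(\cdot,a))$ is continuous in $(\theta,a)$.
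\end{lemma}
\begin{proof}
Let $\lambda_t=\sum_ip_{i,t}\le C+\sum_j\phi_jX_{t-j}$. For $k\ge2$, Rosenthal's inequality gives $\|X_t-\lambda_t\|_{L^k}\le C(1+\|\lambda_t\|_{L^k}^{1/2})$. Hence $m=\max_{s\le t}\|X_s\|_{L^k}$ satisfies $m\le C+m\sum_j\phi_j+C\sqrt m$ and is bounded. The same bound holds for the Poisson autoregression started from the zero history, and passes to its stationary limit by Fatou's lemma.

The $L^1$-Wasserstein distance between the Bernoulli and Poisson laws with mean $p$ is at most $p^2$. Between two Poisson laws it is the difference of the means. We can therefore couple $X$, one period at a time, with the stationary process $X^*$ so that $d_t=\E|X_t-X_t^*|$ satisfies
\[
d_t\le\sum_j\phi_jd_{t-j}+C\big(N^{-1}+|\theta_N-\theta|\big),\qquad t\ge1.
\]
Summing over $t$ and using $\sum_jj\phi_j<\infty$ gives $T^{-1}\sum_t\E\|\xi_t-\xi_t^*\|\to0$.

The oscillation $\sup\{|F(\xi',a)-F(\xi,a)|:a\in A,\ \|\xi'-\xi\|<r\}$ has $\pi$-mean tending to zero with $r$, by dominated convergence. For fixed $r$, dates with $\|\xi_t-\xi_t^*\|\ge r$ have vanishing expected frequency and contribute $o_p(1)$ by the Cauchy--Schwarz inequality. So $\xi_t$ may be replaced by $\xi^*_t$, and the uniform ergodic theorem applies. Coupling two Poisson autoregressions in the same way proves continuity in $\theta$.
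\end{proof}

Call $R_{i,t}=\sum_{s\le t}H_{i,s}e_{i,s}$ a \emph{regular array} if the integrands $H_{i,s}$ are predictable and each of their moments is bounded uniformly in $i,s,N$. Put $R_i=R_{i,T}$ and $\langle R_i\rangle=\sum_tH_{i,t}H_{i,t}^\T p_{i,t}(1-p_{i,t})$.

\begin{lemma}\label{l_mart}
A regular array has the following properties.
\begin{enumerate}
\item $\E|R_{i,t}|^k\le C_k(\tau_N+\tau_N^{k/2})$ for $k\ge2$.
\item $|\sum_ic(\eta_i)R_i|\le\|c\|_{C^{d+1}(K)}\,O_p(\sqrt T)$, simultaneously for all functions $c$, which may therefore depend on the data.
\item $T^{-1}\sum_i(R_iR_i^\T-\langle R_i\rangle)\pto0$. If either average converges in probability to a constant $\Omega$, then $T^{-1/2}\sum_iR_i\dto\mathcal N(0,\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $Np_{i,t}$ has bounded moments, (i) follows from the inequalities of Rosenthal and Minkowski. Martingale transforms of $e_{i,\cdot}$ for different $i$ are orthogonal. Thus $\E|\sum_ic_iR_i|^2\le CT$ for deterministic $|c_i|\le1$. For (ii), multiply $c$ by a smooth cutoff that equals $1$ on $K_0$ and vanishes near $\partial K$, and expand the product in a Fourier series on $K$. The coefficient of index $j\in\mathbb Z^d$ is at most $C\|c\|_{C^{d+1}}(1+|j|)^{-d-1}$, which is summable. Apply the preceding bound to each exponential.

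For (iii) take $R$ scalar. As $e^2=p(1-p)+(1-2p)e$,
\begin{equation}\label{eq_sq}
R_i^2-\langle R_i\rangle=\sum_t\big[2R_{i,t-1}H_{i,t}+(1-2p_{i,t})H_{i,t}^2\big]e_{i,t}.
\end{equation}
These variables are orthogonal across $i$, so $T^{-1}$ times their sum has variance at most $CN(\tau_N+\tau_N^2)/T^2=C(T^{-1}+N^{-1})$. Finally, $\E(\sum_iH_{i,t}e_{i,t})^4\le C$, which gives Lyapunov's condition.
\end{proof}

Let $\kappa=\lim\tau_N/(1+\tau_N)\in[0,1]$ and $c_g(\eta)=\exp\{-\kappa\pi_\eta(g)\}$. The weight of an event in \eqref{eq_D} depends on later events. The next lemma nevertheless reduces $D_i$ to a martingale.

\begin{lemma}\label{l_prod}
Let $f$ be tame, $g\in\mathcal G$, $u=g/(1+\tau_N)$ and $P_i=\prod_t(1-u_ty_{i,t})$. There are a regular array $R_i(f,g)$, linear in $f$, and a random function $\Pi\pto c_g$ in $C^{d+1}(K)$ such that, with probability tending to one,
\begin{equation}\label{eq_dec}
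D_i(f,g)=\Pi(\eta_i)R_i(f,g)+P_i\sum_t\frac{f_tp_{i,t}}{1-u_tp_{i,t}}\qquad\text{for all }i.
\end{equation}
If $\tau\in\{0,\infty\}$, its integrand satisfies $H_{i,t}-f_t\to0$ in every $L^k$, uniformly in $i,t$. For every $\tau$ and every continuous function $c$,
\begin{equation}\label{eq_lln}
\frac1N\sum_ic(\eta_i)P_i\pto\int c\,c_g\,dG,\qquad\frac1T\sum_iD_i(f,g)\pto\int c_g(\eta)\pi_\eta(f)\,dG.
\end{equation}
\end{lemma}
\begin{proof}
Put $\eps_N=1/(1+\tau_N)$. Reset $u_t$ to zero once $\sum_{s\le t}\omega_s>2\pi(\omega)T$. This change is predictable and, by Lemma \ref{l_agg}, has no effect with probability tending to one. It makes
\[
\mathcal E_{i,t}=\prod_{s\le t}\frac{1-u_sy_{i,s}}{1-u_sp_{i,s}}=\mathcal E_{i,t-1}\Big(1-\frac{u_te_{i,t}}{1-u_tp_{i,t}}\Big)
\]
uniformly bounded. Hence $\mathcal E_{i,t}-1$ is $\eps_N$ times a regular array. Replace $u$ by $u-hf$ in this identity and differentiate at $h=0$. The derivative of $\mathcal E_{i,t}$ is
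\[
R_{i,t}=\mathcal E_{i,t}\sum_{s\le t}f_s\Big(\frac{y_{i,s}}{1-u_s}-\frac{p_{i,s}}{1-u_sp_{i,s}}\Big),
\]
and its increment is $H_{i,t}e_{i,t}$, where
\[
H_{i,t}=\frac{\mathcal E_{i,t-1}f_t}{(1-u_tp_{i,t})^2}-\frac{u_tR_{i,t-1}}{1-u_tp_{i,t}}.
\]
The sum in $R_{i,t}$ equals $\sum_sf_se_{i,s}/(1-u_s)+O(\eps_N\sum_s|f_s|p_{i,s})$. By Lemma \ref{l_mart}(i), the $L^k$ norms of $\eps_NR_{i,t}$ and $\mathcal E_{i,t}-1$ are thus at most $C\eps_N(\tau_N^{1/k}+\tau_N^{1/2}+\eps_N\tau_N)$. This quantity is bounded, and it vanishes in the limit if $\tau\in\{0,\infty\}$. The claims about $H$ follow.

Identity \eqref{eq_dec} holds with $\Pi(\eta)=\prod_t(1-u_t\eta^\T x(\xi_t;\beta_N)/N)$, because $P_i=\Pi(\eta_i)\mathcal E_{i,T}$ and $D_i=P_i\sum_tf_ty_{i,t}/(1-u_t)$. Lemma \ref{l_agg} gives the convergence of $\log\Pi$ and its derivatives. For deterministic bounded $c_i$, we have $N^{-1}\sum_ic_i(\mathcal E_{i,T}-1)=O_p(\eps_N\sqrt T/N)=o_p(1)$, which proves the first limit in \eqref{eq_lln}. For the second, the first term of \eqref{eq_dec} sums to $O_p(\sqrt T)$, and the last term is $\tau_NP_i\{\pi_{\eta_i}(f)+o_p(1)\}$ uniformly in $i$.
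\end{proof}

\begin{lemma}\label{l_chaos}
Let $0<\tau<\infty$. Let $\Phi(\eta,M)$ be continuous for the weak topology on finite point measures and bounded by $C(1+M(\omega))^k$. Then $N^{-1}\sum_i\Phi(\eta_i,M_i)\pto\E\Phi(\eta,M)$, the expectation in the one-unit experiment.
\end{lemma}
\begin{proof}
The proof of the first limit in \eqref{eq_lln} applies to $u=1-e^{-F}$ for any bounded continuous $F\ge0$. It gives the claim for $\Phi=c(\eta)e^{-M(F)}$. We conclude by the two-particle argument of \citet{sz}. Draw two independent uniform indices $i,i'$. By bounded convergence and the continuity theorem for Laplace functionals \citep[Theorem 4.11]{ka}, the pairs $(\eta_i,M_i)$ and $(\eta_{i'},M_{i'})$ converge in law to independent copies of $(\eta,M)$. All moments of $M_i(\omega)$ are bounded by Lemma \ref{l_mart}(i). So the average in the statement has mean tending to $\E\Phi$ and second moment tending to $(\E\Phi)^2$.
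\end{proof}

\section{Proofs: Efficiency}\label{app_eff}

Let $\mathbb H=L^2(\lambda\pi)$ and $\mathbb H_0=\{f\in\mathbb H:\pi(fx)=0\}$. Note that $\ell_\eta/\lambda$ is bounded above and away from zero for $\eta\in K$. Let $f_j$ be the residual of $g_j'$ on $x$ in $L^2(\pi)$, and put $c_j=c_{g_j}$. Since $\mathcal G$ spans a dense subspace of $\mathbb H$, the $f_j$ span a dense subspace of $\mathbb H_0$. The closure of $\{\pi(gx):g\in\mathcal G\}$ is convex, contains $0$ and spans $\R^d$, so it has interior points. Uniqueness of Laplace transforms then shows that
\begin{equation}\label{eq_total}
\text{for $\kappa>0$, the products $c_j(\eta)f_j(\xi)$ span a dense subspace of $L^2(G)\otimes\mathbb H_0$.}
\end{equation}

Now let $0<\tau<\infty$, and let $L^2(M)$ be the space of square integrable functions of $M$. Denote by $\psi_n$ the symmetric function giving $\psi$ on configurations of $n$ points. Then
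\begin{equation}\label{eq_series}
\E_\eta\psi=e^{-\tau\pi(\ell_\eta)}\sum_{n\ge0}\frac{\tau^n}{n!}\int\psi_n\,\ell_\eta^{\otimes n}\,d\pi^n,\qquad
\E\psi^2=\sum_{n\ge0}\frac{\tau^n}{n!}\int\psi_n^2\,\rho_n\,d\pi^n,
\end{equation}
where $\rho_n=\int e^{-\tau\pi(\ell_\eta)}\ell_\eta^{\otimes n}dG\ge c^{n+1}\lambda^{\otimes n}$. By the Cauchy--Schwarz inequality, the first series converges absolutely for all $\eta\in\mathbb C^d$ and is at most $Ce^{C|\eta|^2}\|\psi\|_{L^2(M)}$. So $\E_\eta\psi$ is continuous in $\psi$ and entire in $\eta$, and termwise differentiation gives
\begin{equation}\label{eq_score}
\nabla_\eta\E_\eta\psi=\E_\eta\Big[\psi\int\frac x{\ell_\eta}\,d(M-\tau\pi_\eta)\Big],\qquad\eta\in K.
\end{equation}
The constraints in \eqref{eq_V} thus define a closed affine subspace, which contains $\tau^{-1}M(v^\T\I^{-1}\dot\lambda/\lambda)$. The minimizer is the projection of $\E[v_1^\T\eta\mid M]$ onto it and is linear in $v$.

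Let $D_j(M)=\sum_{\zeta\in M}f_j(\zeta)\prod_{\zeta'\in M-\delta_\zeta}(1-u_j(\zeta'))$, where $u_j=g_j/(1+\tau)$. This is the derivative of $\prod_{\zeta\in M}F(\zeta)$ at $F=1-u_j$ in the direction $f_j$. Differentiating the identity $\E_\eta\prod_{\zeta\in M}F(\zeta)=\exp\{\tau\pi_\eta(F-1)\}$ shows that $\E_\eta D_j=0$. It also shows that the conditional covariance matrix of $(M(\dot\lambda/\lambda),D_1,D_2,\dots)$ given $\eta$ has mean $\tau\Omega$, where, with $\varkappa=\kappa(1-\kappa)$,
\begin{equation}\label{eq_Om}
\begin{gathered}
\Omega_{00}=\I,\qquad\Omega_{0j}=\int c_j\,\pi_\eta(f_j\dot\lambda/\lambda)\,dG,\\
\Omega_{jk}=\int c_jc_k\,e^{\varkappa\pi_\eta(g_jg_k)}\big\{\pi_\eta(f_jf_k)+\varkappa\,\pi_\eta(f_jg_k)\pi_\eta(f_kg_j)\big\}\,dG.
\end{gathered}
\end{equation}
Likewise $\E_\eta[D_jS]=\tau c_j\pi(f_j\dot\ell_\eta)$. Let $\Gamma$ have row blocks
\begin{equation}\label{eq_Ga}
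\Gamma_0=\I,\qquad\Gamma_j=\Big(0,\ \int c_j\,\pi(f_j\dot\ell_\eta)^\T dG\Big).
\end{equation}
We use \eqref{eq_Om} and \eqref{eq_Ga} as definitions when $\tau\in\{0,\infty\}$.

\begin{lemma}\label{l_complete}
For $0<\tau<\infty$, the $D_j$ span a dense subspace of $\{\psi\in L^2(M):\E_\eta\psi=0\text{ for all }\eta\in K\}$.
\end{lemma}
\begin{proof}
Let $\psi$ belong to this space and be orthogonal to every $D_j$. For $F\in\mathbb H$ put
\[
\Psi(F)=\E\Big[\psi\prod_{\zeta\in M}F(\zeta)\Big]=\sum_n\frac{\tau^n}{n!}\int\psi_n\rho_nF^{\otimes n}d\pi^n.
\]
Since $\E\prod F(\zeta)^2\le\exp(C\|F\|_{\mathbb H}^2)$, this power series converges uniformly on bounded sets. Orthogonality means that $\Psi'(1-g/(1+\tau))f=0$ for all $g\in\mathcal G$ and $f\in\mathbb H_0$. On the span of finitely many cylinder indicators, the left side is analytic in $g$ and vanishes at the rational points of a small cube. It therefore vanishes identically, and by density $\Psi'(F)f=0$ for all $F\in\mathbb H$.

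Thus $\Psi(F)$ depends only on $\pi(Fx)\in\R^d$, and its term of degree $n$ is a homogeneous polynomial in $\pi(Fx)$. Such a polynomial is a linear combination of powers $(\eta^\T\pi(Fx))^n$. By polarization, $\psi_n\rho_n$ is a finite linear combination of functions $\ell_\eta^{\otimes n}$ with $\eta\in\R^d$. On the other hand, the first series in \eqref{eq_series} vanishes identically, so $\int\psi_n\ell_\eta^{\otimes n}d\pi^n=0$ for all $n$ and $\eta$. Hence $\int\psi_n^2\rho_n\,d\pi^n=0$ for every $n$, and $\psi=0$.
\end{proof}

\begin{lemma}\label{l_gmm}
For every $\tau\in[0,\infty]$, $v^\T V_\tau v=\inf\{a^\T\Omega a:\Gamma^\T a=v\}$, the infimum being over finitely supported $a=(a_0,a_1,\dots)$ with $a_0\in\R^{d+q}$.
\end{lemma}
\begin{proof}
For $0<\tau<\infty$, the function $\psi_a=\tau^{-1}\{M(a_0^\T\dot\lambda/\lambda)+\sum_{j\ge1}a_jD_j\}$ satisfies the constraints of \eqref{eq_V} for the vector $\Gamma^\T a$, with objective value $a^\T\Omega a$. Conversely, let $\psi$ be feasible for $v$. By Lemma \ref{l_complete}, $\psi$ is an $L^2$ limit of functions $\psi_a$ with $a_0=\I^{-1}v$. Along this sequence $\Gamma^\T a\to v$. Adding $\I^{-1}(v-\Gamma^\T a)$ to $a_0$ restores the constraint and does not change the limit.

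For $\tau=\infty$, argue in the same way with $k_\eta=a_0^\T\dot\lambda/\lambda+\sum_ja_jc_j(\eta)f_j$, using \eqref{eq_total} and \eqref{eq_Vinf}. For $\tau=0$, this function $k$ does not depend on $\eta$. Then $\pi(k\dot\lambda)=v$, and $a^\T\Omega a=\pi(k^2\lambda)\ge v^\T\I^{-1}v$ by the Cauchy--Schwarz inequality, with equality at $a=(\I^{-1}v,0,\dots)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_bound}]
For the upper bound, take nearly worst parameters in $\mathcal U_r$ with $r\to0$ slowly. They satisfy \eqref{eq_regime}, so Theorem \ref{th_est}(iii), proved independently in Appendix \ref{app_est}, applies. We prove the lower bound for each fixed $r$.

\emph{Step 1: a local family.} Draw $\eta_i^0$ independently from $G$. Fix a continuous $b:K\to\R^d$ and $\delta\in\R^q$. Let $\mathbb P_h$ be the joint law of $(\eta_i^0)$ and the panel when
\[
\eta_i=\eta_i^0+hb(\eta_i^0)/\sqrt T,\qquad\beta_N=\beta+h\delta/\sqrt T.
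\]
For each $h\in\R$ these parameters lie in $\mathcal U_r$ with probability tending to one. The lemmas above apply conditionally on $(\eta_i^0)$. Put
\[
s_\eta=\frac{b(\eta)^\T x+\delta^\T\dot\ell_\eta}{\ell_\eta},\qquad\mathcal J=\int\pi_\eta(s_\eta^2)\,dG,\qquad\mu=v_1^\T\!\int b\,dG+v_2^\T\delta,
\]
and $\Delta_i=\sum_ts_{\eta_i^0}(\xi_t)e_{i,t}$, with $p_{i,t}$ and $e_{i,t}$ computed at $h=0$. The perturbed probability is $p_{i,t}(1+r_{i,t})$, where $r_{i,t}=hs_{\eta_i^0}(\xi_t)/\sqrt T+O(\omega_t/T)$. The likelihood ratio is $\prod_{i,t}\{1+r_{i,t}e_{i,t}/(1-p_{i,t})\}$, and $\max_{i,t}|r_{i,t}|\pto0$. Expanding the logarithm and using Lemmas \ref{l_agg} and \ref{l_mart}, we obtain under $\mathbb P_0$
\begin{equation}\label{eq_lan}
\log\frac{d\mathbb P_h}{d\mathbb P_0}=\frac h{\sqrt T}\sum_i\Delta_i-\frac{h^2\mathcal J}2+o_p(1),\qquad\frac1{\sqrt T}\sum_i\Delta_i\dto\mathcal N(0,\mathcal J).
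\end{equation}
The target is $\sqrt T\,v^\T\theta_N=T^{-1/2}\sum_i\tau_Nv_1^\T\eta_i^0+\sqrt T\,v_2^\T\beta+h\mu+o_p(1)$.

\emph{Step 2: conditioning on the data.} Let $\mathcal Y$ be generated by the panel if $\tau<\infty$, and by the panel and $(\eta_i^0)$ if $\tau=\infty$. Put $A_i=(\Delta_i,\tau_Nv_1^\T\eta_i^0)$ and
\[
(U_N,W_N)=T^{-1/2}\sum_i\big(A_i-\E[A_i\mid\mathcal Y]\big).
\]
We claim that, under $\mathbb P_0$, the conditional law of $(U_N,W_N)$ given $\mathcal Y$ converges in probability to $\mathcal N(0,C)$ for a constant matrix $C$. For $\tau=\infty$ this holds with $C=0$.

Let $\tau<\infty$. The likelihood is a product over units, and its $i$th factor involves only $\eta_i^0$ and observed quantities. Hence, despite the interactions, the $\eta_i^0$ are exactly independent given $\mathcal Y$. The conditional density of $\eta_i^0$ with respect to $G$ is proportional to
\[
\prod_{\zeta\in M_i}\ell_\eta(\zeta)\prod_t\Big(1-\frac{\ell_\eta(\xi_t)}N\Big)^{1-y_{i,t}}=\prod_{\zeta\in M_i}\ell_\eta(\zeta)\cdot e^{-\tau\pi(\ell_\eta)+o_p(1)}.
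\]
The error is uniform in $i$ and $\eta$, by Lemma \ref{l_agg} and the bound $\max_iM_i(\omega)=O_p(\sqrt N)$. The $A_i$ are conditionally independent, and $T^{-2}\sum_i\E|A_i|^4=O(1/T)$. By Lyapunov's theorem it suffices to find the limit $C$ of $T^{-1}\sum_i\Var(A_i\mid\mathcal Y)$. As a function of $\eta=\eta_i^0$, we have $\Delta_i=M_i(s_\eta)-\tau_N\{\pi_\eta(s_\eta)+o_p(1)\}$, again uniformly.

If $\tau>0$, Lemma \ref{l_chaos} gives
\begin{equation}\label{eq_C}
C=\tau^{-1}\E\Var\big((\Delta,\tau\chi)\mid M\big),\qquad\Delta=\int s_\eta\,d(M-\tau\pi_\eta),\quad\chi=v_1^\T\eta.
\end{equation}

If $\tau=0$, take $b$ constant, with $(b,\delta)=w=\I^{-1}v$. The parts of $A_i$ of order $\tau_N$ contribute $O_p(N\tau_N^2/T)\to0$, so $C_{12}=C_{22}=0$. Units with two or more events contribute at most a constant times $T^{-1}\sum_i\sum_{s<t}y_{i,s}y_{i,t}\omega_s^2\omega_t^2$. The mean of this quantity is at most $T^{-1}\sum_i\E[M_i(\omega^2)\sum_tp_{i,t}\omega_t^2]=O(\sqrt{\tau_N})$. A unit with a single event at $\xi$ has limiting posterior $\ell_\eta(\xi)G(d\eta)/\lambda(\xi)$, under which $s_\eta(\xi)$ has mean $w^\T\dot\lambda(\xi)/\lambda(\xi)$. Averaging the posterior variance over events gives $C_{11}=\mathcal J-w^\T\I w$.

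\emph{Step 3: the risk.} Put $\mathcal J^o=\mathcal J-C_{11}$. The scaled error of any estimator has the form $E_N-W_N-h\mu+o_p(1)$, where $E_N$ is $\mathcal Y$-measurable. Similarly, $T^{-1/2}\sum_i\Delta_i=\Delta_N^o+U_N$ with $\Delta_N^o$ measurable with respect to $\mathcal Y$. Along a further subsequence of any subsequence, $(E_N,\Delta_N^o,U_N,W_N)$ converges in law under $\mathbb P_0$ to $(E,\Delta^o,U,W)$, with $E\in[-\infty,\infty]$. By Step 2, $(U,W)\sim\mathcal N(0,C)$ is independent of $(E,\Delta^o)$. By \eqref{eq_lan}, $\Delta^o\sim\mathcal N(0,\mathcal J^o)$. The limiting risk under $\mathbb P_h$ is at least
\[
\E\big[L(E-W-h\mu)e^{h(\Delta^o+U)-h^2\mathcal J/2}\big]=\E\big[L\big(E-W-h(\mu+C_{12})\big)e^{h\Delta^o-h^2\mathcal J^o/2}\big].
\]
Average over $h\sim\mathcal N(0,\sigma^2)$. Under the resulting probability, $h$ given $(E,\Delta^o)$ is normal with variance $(\mathcal J^o+\sigma^{-2})^{-1}$, and $W$ is independent of all three. The expected loss of a normal variable is smallest when it is centered. Letting $\sigma\to\infty$, we find that for $\mathcal J^o>0$ the minimax risk is asymptotically at least $\int L\,d\mathcal N(0,\mathcal V)$, where
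\begin{equation}\label{eq_low}
\mathcal V=C_{22}+(\mu+C_{12})^2/\mathcal J^o.
\end{equation}
For $\tau=0$, we have $\mu=\mathcal J^o=v^\T V_0v$. For $\tau=\infty$, choose $s_\eta=k_\eta$ from \eqref{eq_k}, so that $\mu=\mathcal J^o=v^\T V_\infty v$. Both endpoints are proved.

\emph{Step 4: duality.} Let $0<\tau<\infty$ and suppose that the support of $G$ contains a ball. Let $\psi$ be the minimizer in \eqref{eq_V}, and let hats denote conditional expectations given $M$. By \eqref{eq_score}, $\E[\psi\hat\Delta]=\mu$. Since $\E_\eta\Delta=0$, \eqref{eq_C} gives $C_{12}=-\E[\hat\chi\hat\Delta]$ and $\mathcal J^o=\tau^{-1}\E\hat\Delta^2$. Therefore
\[
\mathcal V=\tau\E(\chi-\hat\chi)^2+\tau\frac{(\E[(\psi-\hat\chi)\hat\Delta])^2}{\E\hat\Delta^2},\qquad
v^\T V_\tau v=\tau\E(\chi-\hat\chi)^2+\tau\E(\psi-\hat\chi)^2.
\]
The supremum of $\mathcal V$ over $(b,\delta)$ equals $v^\T V_\tau v$ provided that $\psi-\hat\chi$ lies in the closure of the linear space of the $\hat\Delta$.

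Let $\psi'\in L^2(M)$ be orthogonal to that space. Then $\E[\psi'S]=0$ and, by \eqref{eq_score}, $\nabla_\eta\E_\eta\psi'=0$ on the support of $G$. By analyticity $\E_\eta\psi'$ equals a constant $c$. Thus $\psi+h(\psi'-c)$ is feasible in \eqref{eq_V} for every $h$, and optimality gives $\E[(\psi-\chi)(\psi'-c)]=0$. Since $\E(\psi-\chi)=0$, this says that $\psi-\hat\chi$ is orthogonal to $\psi'$, as required.

\emph{Step 5: general $G$.} Let $G^\eps=(1-\eps)G+\eps G'$, where $G'$ is uniform on a small ball centered at $\bar\eta$. The mean is unchanged, and so is $\pi$. For small $\eps$, Steps 1--4 applied to $G^\eps$ bound the risk over $\mathcal U_r$ with variance $\sigma_\eps^2=v^\T V_\tau(G^\eps)v\le v^\T V_0v$. Let $\psi_\eps$ be the corresponding minimizer. Then
\[
(1-\eps)\tau\E_G(\psi_\eps-\chi)^2+\eps\tau\E_{G'}(\psi_\eps-\chi)^2=\sigma_\eps^2 .
\]
By the Cauchy--Schwarz inequality, $\eps\E_{G'}[\psi_\eps S]=\eps\E_{G'}[(\psi_\eps-\chi)S]=O(\sqrt\eps)$. So $\psi_\eps$ is feasible under $G$ for a vector $v_\eps\to v$. Hence $\sigma_\eps^2\ge(1-\eps)v_\eps^\T V_\tau(G)v_\eps$, and we let $\eps\to0$.
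\end{proof}

\begin{proof}[Proof of Theorem \ref{th_cost}]
(i) Lemma \ref{l_gmm} gives $V_\tau\le V_0$. Let $\psi$ be feasible at $\tau\in(0,\infty)$. The Fock space identity for Poisson processes \citep[Theorem 18.6]{lp} states that
\[
\Var_\eta\psi=\sum_{n\ge1}\frac{\tau^n}{n!}\int(T_n\psi)^2\,d\pi_\eta^n,
\]
where $T_n\psi(\zeta_1,\dots,\zeta_n)$ is the $\E_\eta$-mean of the iterated difference of $\psi$ when the points $\zeta_1,\dots,\zeta_n$ are added.

For $\tau<\tau'<\infty$, realize $M$ by retaining each point of a process $M'$ at level $\tau'$ with probability $\tau/\tau'$. Put $\psi'=\E[\psi(M)\mid M']$. This function is feasible at $\tau'$, because given $\eta$ the score of the discarded points is centered and independent of $M$. Also $T_n\psi'=(\tau/\tau')^nT_n\psi$. Hence $\tau'\Var_\eta\psi'\le\tau\Var_\eta\psi$.

For $\tau'=\infty$, take $k_\eta=\tau T_1\psi$. The same identity, polarized, gives $\E_\eta[\psi\int s\,d(M-\tau\pi_\eta)]=\pi_\eta(sk_\eta)$. By \eqref{eq_score}, $k_\eta$ is feasible in \eqref{eq_Vinf}, and $\pi_\eta(k_\eta^2)\le\tau\Var_\eta\psi$.

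(ii) In Lemma \ref{l_gmm}, the constraint is $a_0=w-\I^{-1}\sum_{j\ge1}a_j\Gamma_j^\T$. The objective becomes a convex quadratic in $(a_j)_{j\ge1}$. Its value at zero is $v^\T V_0v$, and its $j$th partial derivative there is
\[
2(\Omega_{j0}-\Gamma_j)w=2\int c_j(\eta)\,\pi\Big(f_j\Big[\ell_\eta\frac{w^\T\dot\lambda}\lambda-w_2^\T\dot\ell_\eta\Big]\Big)dG.
\]
By \eqref{eq_total}, all these derivatives vanish if and only if \eqref{eq_free} holds.

(iii) The vectors $\eta\in\R^2$ satisfying the inclusion in \eqref{eq_free} form a linear space containing $\bar\eta$. This settles the proportional case. Otherwise, equality forces the space to be $\R^2$. Put $k=w^\T\dot\lambda/\lambda$ and $\dot z=\partial z/\partial\beta$. Taking $\eta=(1,0)$ gives $k=k_0+k_1z$. Taking $\eta=(0,1)$ then gives $k_1z^2-w_2\dot z\in\operatorname{span}(1,z)$.

Given the older lags, $n_1$ has infinite support, while $z-n_1$ and $\dot z$ are fixed. Hence $k_1=0$. Nonsingularity of $\I$ then gives $w_2=0$. So $k$ is constant, and $v=\I w=k_0\pi(\dot\lambda)$. Conversely, a constant $k$ corresponds to $w=k_0(\bar\eta,0)$, which satisfies \eqref{eq_free}. Finally, the mean $\mathsf m$ solves $\mathsf m=\bar a+\bar\gamma\mathsf m/(1-\beta)$. Its gradient is proportional to $(1,\mathsf m/(1-\beta),\bar\gamma\mathsf m/(1-\beta)^2)=\pi(\dot\lambda)$.
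\end{proof}

\section{Proofs: Estimation}\label{app_est}

\begin{proof}[Proof of Theorem \ref{th_est}]
(i) Apply Lemma \ref{l_agg} to functions of $\xi_{t+1}=(X_t,\xi_t)$. The normalized Poisson criterion converges uniformly, together with its derivatives, to $\theta'\mapsto\pi(\lambda\log\lambda(\cdot;\theta')-\lambda(\cdot;\theta'))$. By Assumption \ref{a2}, this limit has its unique maximum at $\theta$, with Hessian $-\I$. The score $Tm_0(\theta_N)=\sum_iR_{i0}$ comes from the regular array with integrand $(\dot\lambda/\lambda)(\xi_t;\theta_N)$, and $T^{-1}\sum_i\langle R_{i0}\rangle\pto\I$. Lemma \ref{l_mart}(iii) and a mean value expansion prove (i).

(ii) We first find the law of $m(\theta_N)$. At $\beta_N$, least squares gives $\sum_t\hat f_{j,t}p_{i,t}=0$ exactly, for every $i$. The last term of \eqref{eq_dec} is therefore bounded by $C(1+\tau_N)^{-1}\sum_t|\hat f_{j,t}|p_{i,t}^2=O_p(1/N)$, uniformly in $i$. This bound holds however large $T$ is.

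The difference $\hat f_j(\cdot;\beta_N)-f_j$ is a finite combination, with $o_p(1)$ coefficients, of deterministic functions bounded by $C\omega$. The construction of $R_i(f,g)$ applies to each of them. Put $R_{ij}=c_j(\eta_i)R_i(f_j,g_j)$. By linearity and Lemma \ref{l_mart}(i)--(ii), the differences $d_{ij}=D_i(\hat f_j(\cdot;\beta_N),g_j)-R_{ij}$ satisfy
\begin{equation}\label{eq_rem}
\sum_id_{ij}=o_p(\sqrt T),\qquad\sum_id_{ij}^2=o_p(T).
\end{equation}

Let $R_i=(R_{i0},\dots,R_{iJ})$. If $\tau\in\{0,\infty\}$, Lemma \ref{l_prod} allows us to replace its integrand by $(\dot\lambda/\lambda,c_1(\eta_i)f_1,\dots,c_J(\eta_i)f_J)$ in the bracket. Lemma \ref{l_agg} then gives $T^{-1}\sum_i\langle R_i\rangle\pto\Omega$, since $\varkappa=0$. If $0<\tau<\infty$, then up to errors whose squares sum to $o_p(T)$,
\[
R_i=\big((M_i-\tau\pi_{\eta_i})(\dot\lambda/\lambda),\,D_1(M_i),\dots,D_J(M_i)\big),
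\]
and Lemma \ref{l_chaos} gives $T^{-1}\sum_iR_iR_i^\T\pto\Omega$. In both cases Lemma \ref{l_mart}(iii) yields $\sqrt T\,m(\theta_N)\dto\mathcal N(0,\Omega)$, with $\Omega$ truncated at $J$.

Next we treat $\hat\Omega$ and $\hat\Gamma$, using $|D_i(f,g)|\le M_i(|f|)$. Replacing $\beta_N$ by its Poisson estimate changes $D_i$ by $O_p(T^{-1/2})M_i(\omega)$, and $T^{-2}\sum_iM_i(\omega)^2=O_p(T^{-1}+N^{-1})$. With \eqref{eq_rem} and Lemma \ref{l_mart}(iii), this proves $\hat\Omega_{jk}\pto\Omega_{jk}$. The other blocks of $\hat\Omega$ converge by \eqref{eq_lln} and Lemma \ref{l_agg}.

Let $\dot f_j$ be the $\beta$-derivative of the population residual, with $\pi$ held fixed. Differentiating its orthogonality to $x$ gives $\pi_\eta(\dot f_j)=-\pi(f_j\dot\ell_\eta)$. On shrinking neighborhoods of $\beta$, we have $|\partial_\beta\hat f_j-\dot f_j|\le o_p(1)\,\omega$. By \eqref{eq_lln}, $-\partial m/\partial\theta^\T\pto\Gamma$ uniformly on shrinking neighborhoods of $\theta$.

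Expanding $m(\tilde\theta)$ in \eqref{eq_est} now gives asymptotic normality, with
\[
V^{(J)}=\bar V^{(J)}\Gamma^\T W\Omega W\Gamma\bar V^{(J)},\qquad\bar V^{(J)}=(\Gamma^\T W\Gamma)^{-1},\qquad W=(\Omega+J^{-1}\mathrm{Id})^{-1}.
\]
The number $v^\T\bar V^{(J)}v$ is the minimum of $a^\T\Omega a+|a|^2/J$ over $a=(a_0,\dots,a_J)$ with $\Gamma^\T a=v$, and $v^\T V^{(J)}v$ is $a^\T\Omega a$ at the minimizer. By Lemma \ref{l_gmm}, $V_\tau\le V^{(J)}\le\bar V^{(J)}\downarrow V_\tau$.

(iii) The set of triples $(\tau,G,\beta)$ is compact. By \eqref{eq_Om}, \eqref{eq_Ga} and Lemma \ref{l_agg}, $V^{(J)}$ and $\bar V^{(J)}$ are continuous on it. Let $\eps_J(n)$ be the supremum, over $N,T\ge n$ and all true parameters, of the Prokhorov distance between the law of $\sqrt T(\hat\theta_J-\theta_N)$ and $\mathcal N(0,V^{(J)}(\tau_N,G_N,\beta_N))$. Part (ii) and a subsequence argument show that $\eps_J(n)\to0$ for each $J$. Choose $J_n\to\infty$ with $\eps_{J_n}(n)\to0$, and set $J(N,T)=J_{\min(N,T)}$. For each fixed $J'$, eventually $V^{(J_n)}\le\bar V^{(J')}$ at $(\tau_N,G_N,\beta_N)$. Pass to the limit and then let $J'\to\infty$.
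\end{proof}

\begin{proof}[Proof of Theorem \ref{th_mle}]
\emph{Step 1: reduction to the true $\beta_N$.} For $\vartheta\in K\times\B$ and $\lambda_t=\lambda(\xi_t;\vartheta)$, the normalized log-likelihood of unit $i$ is, up to a constant,
\[
\mathcal L_i(\vartheta)=\frac1{\tau_N}\sum_t\big[y_{i,t}\log\lambda_t+(1-y_{i,t})\log(1-\lambda_t/N)\big]=\bar{\mathcal L}(\vartheta;\eta_i)+\mathcal A_i(\vartheta).
\]
Here $\bar{\mathcal L}$ has $p_{i,t}$ in place of $y_{i,t}$, and $\mathcal A_i=\tau_N^{-1}\sum_te_{i,t}\log\{\lambda_t/(1-\lambda_t/N)\}$. By Lemma \ref{l_agg}, $\bar{\mathcal L}(\vartheta;\eta)$ converges in probability to $\pi(\ell_\eta\log\lambda(\cdot;\vartheta)-\lambda(\cdot;\vartheta))$ in every $C^r$ norm, jointly in $(\vartheta,\eta)$. Lemma \ref{l_mart}(i) and Sobolev's inequality give $\E\|\mathcal A_i\|_{C^r}^k\le C\tau_N^{-k/2}$ for all $r,k$. Since $\tau_N\ge N^c$, it follows that $\max_i\|\mathcal A_i\|_{C^r}\pto0$.

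The average profile likelihood thus converges uniformly on $\B$. Its limit is maximal at $\beta'$ only if $\ell_\eta\in\{\lambda(\cdot;\eta',\beta'):\eta'\in K\}$ for $G$-almost every $\eta$. This set is closed and convex, so it then contains $\ell_{\bar\eta}$, and Assumption \ref{a2} forces $\beta'=\beta$. Hence $\hat\beta\pto\beta$.

For $\beta'$ in shrinking neighborhoods of $\beta$, strict concavity shows that the unit maximizers $\hat\eta_i(\beta')$ are uniformly close to $\eta_i$. By the implicit function theorem, their derivatives are $-B_{\eta_i}+o_p(1)$, and the average profile Hessian is $-\Sigma+o_p(1)$. Put
\[
Y_i=\Big(\hat\eta_i(\beta_N)-\eta_i,\ \ \partial_\beta\mathcal L_i\big(\hat\eta_i(\beta_N),\beta_N\big)\Big).
\]
A mean value expansion gives
\begin{equation}\label{eq_prof}
\hat\theta^{MLE}-\theta_N=(\Lambda+o_p(1))\frac1N\sum_iY_i,\qquad\Lambda=\begin{pmatrix}\mathrm{Id}&-\bar B\Sigma^{-1}\\0&\Sigma^{-1}\end{pmatrix}.
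\end{equation}

\emph{Step 2: expansion.} The gradient of $\bar{\mathcal L}(\cdot;\eta_i)$ is exactly zero at $(\eta_i,\beta_N)$. Let $R_i$ collect the derivatives of $\tau_N\mathcal A_i$ of orders one to four at this point. It is a regular array. Successive substitution in the first-order condition gives, uniformly in $i$,
\[
Y_i=\sum_{k=1}^4\tau_N^{-k}Q_k(R_i;\eta_i)+O_p(1)\|\mathcal A_i\|_{C^5}^5.
\]
Here $Q_k$ is homogeneous of degree $k$. Its coefficients are polynomials in the derivatives of $\bar{\mathcal L}$ and in the inverse of its Hessian with respect to the fixed effect. They are thus random functions of $\eta_i$ that converge in every $C^r(K)$. The remainder averages to $O_p(\tau_N^{-5/2})$. We now average each degree over $i$. By polarization, it suffices to treat powers of a scalar regular array.

\emph{Degree one.} By Lemma \ref{l_mart}(ii), the coefficients can be replaced by their limits. After multiplication by $v^\T\Lambda$, the average is $T^{-1}\sum_{i,t}k_{\eta_i}(\xi_t)e_{i,t}+o_p(T^{-1/2})$, with $k_\eta$ as in \eqref{eq_k}. Lemma \ref{l_mart}(iii) gives the normal limit with variance $V_\infty$.

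\emph{Degree two.} By \eqref{eq_sq}, $R_i^2-\langle R_i\rangle$ is $\sqrt{\tau_N}$ times a regular array. Its contribution is $O_p(\tau_N^{-1/2}T^{-1/2})$ by Lemma \ref{l_mart}(ii). We show that the bracket terms cancel exactly.

Drop the index $i$, evaluate $x_t$ at $\beta_N$, and put $\ell_t=Np_t$ and $\mathsf w(\ell)=1/\{\ell(1-\ell/N)\}$. For a sequence $f_t$ define
\[
\Psi_f(\delta)=\tau_N^{-1}\sum_tf_t\,\mathsf w(\ell_t+x_t^\T\delta)\,(e_t-x_t^\T\delta/N).
\]
The first block $\hat\delta$ of $Y$ solves $\Psi_x(\hat\delta)=0$. The second block is $\sum_{l\le d}(\eta_l+\hat\delta_l)\Psi_{\partial_\beta x_l}(\hat\delta)$. Regard the $e_t$ as free variables, holding the regressors fixed. The linear part $\delta^{(1)}$ of $\hat\delta$ is the weighted least squares coefficient of $e_t$ on $x_t/N$, with weights $1/\{p_t(1-p_t)\}$.

The quadratic part of $\Psi_f(\hat\delta)$ is
\[
\tau_N^{-1}\sum_tf_t\,\mathsf w'(\ell_t)\,(x_t^\T\delta^{(1)})(e_t-x_t^\T\delta^{(1)}/N)-T^{-1}\sum_tf_t\,\mathsf w(\ell_t)\,x_t^\T\delta^{(2)},
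\]
and setting it to zero for $f=x$ determines the quadratic part $\delta^{(2)}$ of $\hat\delta$. So the quadratic parts of both blocks of $Y$ are linear combinations of the products $\delta^{(1)}(e_t-x_t^\T\delta^{(1)}/N)$. Passing to brackets replaces $e_se_t$ by $p_t(1-p_t)$ if $s=t$ and by $0$ otherwise. This annihilates each product, because generalized least squares coefficients are uncorrelated with the residuals.

\emph{Degree three.} A centered function of a Bernoulli variable is a multiple of $e_{i,t}$. Computing increments as in \eqref{eq_sq} therefore shows that
\[
R_i^3-3R_i\langle R_i\rangle-\sum_tH_{i,t}^3p_{i,t}(1-p_{i,t})(1-2p_{i,t})
\]
is $\tau_N$ times a regular array. The ratio $\langle R_i\rangle/\tau_N$ is a random function of $\eta_i$ that is bounded in probability in $C^{d+1}$. By Lemma \ref{l_mart}(ii), the displayed array and $R_i\langle R_i\rangle$ both contribute $O_p(\tau_N^{-1}T^{-1/2})$. The remaining sum is $\tau_N\{\pi_{\eta_i}(H^3)+o_p(1)\}$, where $H$ is the limiting integrand.

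\emph{Degree four.} Take two distinct units whose types converge. By the martingale central limit theorem, their vectors $R_i/\sqrt{\tau_N}$ converge to independent normal vectors with covariances $\pi_\eta(HH^\T)$. All their moments are bounded. The second moment argument of Lemma \ref{l_chaos} shows that $N^{-1}\sum_iQ_4(R_i/\sqrt{\tau_N};\eta_i)$ converges to the $G$-average of the corresponding Gaussian expectation.

Degrees three and four thus contribute $\tau_N^{-2}\{\int\mathfrak y(\eta)\,dG+o_p(1)\}+o_p(T^{-1/2})$. The limits found are the third cumulants and the leading fourth moments of compensated Poisson integrals. Hence $\mathfrak y(\eta)$ is the coefficient of $\tau^{-2}$, as $\tau\to\infty$, in the mean of the same quartic expansion in the one-unit experiment. By \eqref{eq_prof}, the stated expansion holds with $\mathfrak b=\Lambda\int\mathfrak y\,dG$.

\emph{Step 3: the bias in Example 1.} As $\Lambda$ is invertible, it suffices to show that the $\gamma$-coordinate of $\mathfrak y(\eta)$ is negative on the support of $G$. Fix $\eta=(a,\gamma)$ and let $\nu=\tau\pi(\ell_\eta)$. Under the probability $\pi_\eta/\pi(\ell_\eta)$, let $u$ be the standardized version of $z/\ell_\eta$, let $\sigma$ be the standard deviation of $z/\ell_\eta$, and let $m_k$ be the $k$th moment of $u$.

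Write the fitted intensity as $s\ell_\eta(1+\varphi u)$. The likelihood equations are $\hat s=M(1)/\nu$ and $M(u/(1+\hat\varphi u))=0$, and
\[
\hat\gamma=\hat s\Big(\gamma+\frac{a\,\hat\varphi}{\sigma\pi(\ell_\eta)}\Big).
\]
Put $W_k=M(u^k)/\nu-m_k$ and $\tilde W_k=W_k-m_{k+1}W_1$, which is uncorrelated with $W_1$. Then $\hat s=1+W_0$. With $W_*=\tilde W_3-m_3\tilde W_2$, the homogeneous terms of $\hat\varphi$ are
\begin{gather*}
\varphi_1=W_1,\qquad\varphi_2=-W_1\tilde W_2,\qquad\varphi_3=W_1\tilde W_2^2+W_1^2W_*,\\
\varphi_4=-3W_1^2\tilde W_2W_*+\text{terms of odd degree in }W_1.
\end{gather*}
We have $\E W_jW_k=m_{j+k}/\nu$ and $\E W_jW_kW_l=m_{j+k+l}/\nu^2$. Let $\mathfrak d=m_5-2m_3m_4+m_3^3$. Then $\E\varphi_1=\E\varphi_2=0$, $\nu^2\E\varphi_3=2\mathfrak d$ and $\nu^2\E\varphi_4\to-3\mathfrak d$. Also $\E W_0\varphi_1=\E W_0\varphi_2=0$, and $\nu^2\E W_0\varphi_3\to0$ because $\E W_0W_*=0$. The $\gamma$-coordinate of $\mathfrak y(\eta)$ is therefore $-a\mathfrak d/\{\sigma\pi(\ell_\eta)^3\}$.

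Let $\gamma$ and $\bar\gamma$ tend to zero. The coupling in Lemma \ref{l_agg} remains valid at $\bar\gamma=0$. So the $m_k$ converge, uniformly over the given ranges, to the standardized moments of $z=\sum_k\beta^{k-1}n_k$ with i.i.d.\ Poisson $n_k$. This variable is infinitely divisible with positive jumps. Its standardized cumulants are $k_j=\int y^j\,\Xi(dy)$, $j\ge2$, for a nonzero measure $\Xi$ on $(0,\infty)$. Since $m_3=k_3$, $m_4=k_4+3$ and $m_5=k_5+10k_3$ in the limit,
\[
\mathfrak d\longrightarrow4k_3+\int y^3(y-k_3)^2\,\Xi(dy)>0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ablay et al.(2026)]{axw} Ablay, M., Xu, M. and Wang, E. (2026). When does $N$ buy precision? Heterogeneous responses to aggregate shocks in micro panels. arXiv:2611.00677.

\bibitem[Angrist et al.(1999)]{aik} Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics}, 14, 57--67.

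\bibitem[Bickel and Klaassen(1986)]{bk} Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Advances in Applied Mathematics}, 7, 55--69.

\bibitem[Bonhomme(2012)]{bo} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.

\bibitem[Bonhomme et al.(2025)]{bdg} Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

\bibitem[Bykhovskaya and Meddahi(2026)]{bm} Bykhovskaya, A. and Meddahi, N. (2026). Generalized autoregressive multivariate models: From binary to Poisson. arXiv:2604.14394.

\bibitem[Chamberlain(1992)]{ch} Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60, 567--596.

\bibitem[Cordeiro and McCullagh(1991)]{cm} Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. \emph{Journal of the Royal Statistical Society B}, 53, 629--643.

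\bibitem[Delattre and Fournier(2016)]{df} Delattre, S. and Fournier, N. (2016). Statistical inference versus mean field limit for Hawkes processes. \emph{Electronic Journal of Statistics}, 10, 1223--1295.

\bibitem[Doukhan and Wintenberger(2008)]{dw} Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Processes and their Applications}, 118, 1997--2013.

\bibitem[Fern\'andez-Val and Weidner(2018)]{fw} Fern\'andez-Val, I. and Weidner, M. (2018). Fixed effects estimation of large-$T$ panel data models. \emph{Annual Review of Economics}, 10, 109--138.

\bibitem[Fokianos et al.(2009)]{frt} Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{Journal of the American Statistical Association}, 104, 1430--1439.

\bibitem[Grunfeld and Griliches(1960)]{gg} Grunfeld, Y. and Griliches, Z. (1960). Is aggregation necessarily bad? \emph{Review of Economics and Statistics}, 42, 1--13.

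\bibitem[Hahn and Kuersteiner(2002)]{hk} Hahn, J. and Kuersteiner, G. (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large. \emph{Econometrica}, 70, 1639--1657.

\bibitem[Hall and Heyde(1980)]{hh} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Kallenberg(2017)]{ka} Kallenberg, O. (2017). \emph{Random Measures, Theory and Applications}. Springer.

\bibitem[Last and Penrose(2017)]{lp} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Le Cam and Yang(1988)]{ly} Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics}, 16, 483--520.

\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1--32.

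\bibitem[Pfanzagl(1993)]{pf} Pfanzagl, J. (1993). Incidental versus random nuisance parameters. \emph{Annals of Statistics}, 21, 1663--1691.

\bibitem[Sznitman(1991)]{sz} Sznitman, A.-S. (1991). Topics in propagation of chaos. \emph{Lecture Notes in Mathematics}, 1464, 165--251. Springer.

\bibitem[Zhang(2005)]{zh} Zhang, C.-H. (2005). Estimation of sums of random variables: Examples and information bounds. \emph{Annals of Statistics}, 33, 2022--2041.

\end{thebibliography}

\end{document}
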